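\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp constants in the oracle complexity of\\ stochastic convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Bartlett, Ravikumar and Wainwright determined, up to a constant factor, the minimax error of stochastic convex optimization over a cube when the gradient estimates have a bounded second moment in $\ell_p$-norm. We determine the constant. For every $p\ge2$, as the dimension and the number of queries grow at arbitrary relative rates, it converges to an explicit number $\kappa_p$, which decreases from $\kappa_2=1$ to $\kappa_\infty=\sqrt{2/\pi}$. For $p>2$ it is attained by a new method, and no regret bound can certify it. For $p<2$, with many more queries than dimensions, the constant is $1$ if the noise may depend on the past, and lies between $1/\sqrt2$ and $1$ otherwise. We also obtain sharp constants for dual balls and for convex hulls of sparse vectors.
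\end{abstract}

\section{Introduction}

Many procedures in statistics and machine learning minimize a convex function from noisy gradients. The oracle model of Nemirovski and Yudin~\cite{NY} measures the difficulty of this task by the smallest error that can be guaranteed after $T$ queries. The main theorem of Agarwal, Bartlett, Ravikumar and Wainwright~\cite{ABRW}, hereafter ABRW, concerns gradient estimates whose $\ell_p$-norm has second moment at most $L^2$. If the domain contains the cube $[-r,r]^d$ and $T$ is large enough, it shows that the error is at least
\begin{equation}\label{eq:old}
c_0\,Lr\,\frac{d^{\max\{1/2,\,1-1/p\}}}{\sqrt T}
\end{equation}
for a small universal constant $c_0$. On the cube, stochastic gradient descent achieves the same expression with $1$ in place of $c_0$. The order is thus settled, but the leading term of the minimax error is not.

The closest later work known to us is that of Levy and Duchi~\cite{LD}. They treat quadratically convex geometries, which include the cube with $p\ge2$, and their upper and lower bounds differ by the factor $8\sqrt{\log3}\approx8.4$. They also find the order of the error on $\ell_q$-balls. An exact value is known for deterministic methods with noiseless gradients on a Euclidean ball whose dimension exceeds $T$~\cite{DT}. In online learning on the cube, the constant $\sqrt{2/\pi}$ is known for losses that are uniformly bounded in $\ell_\infty$-norm~\cite{MA}. The latter result allows the adversary to change the function in every round, so it gives no lower bound for optimization.

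In this paper, we identify the leading term in three settings. First, we find the best asymptotic constant in~\eqref{eq:old} for every $p\ge2$, in the oracle model of ABRW. Second, we find it for $p<2$ when the oracle may remember earlier rounds. For memoryless oracles and $p<2$ we fall short of an exact answer, and a factor $\sqrt2$ remains. Third, we show that the classical guarantees of mirror descent on $\ell_q$-balls with $q\le2$ are asymptotically exact.

Our lower bounds convert a scalar martingale into a single convex function, whose affine pieces have to be discovered one at a time. Shifted maxima of random linear forms go back to Nemirovski~\cite{N94}; see also~\cite{DG}. We slow their discovery with an oracle that is rarely informative, a device used by Arjevani et al.~\cite{ACD}. Martingales play a similar role in lower bounds on regret~\cite{SST}. Our scalar problem for $p=\infty$ is the maximal variation problem of Mertens and Zamir~\cite{MZ}, and related problems in continuous time are solved in~\cite{BZ}. Our upper bound uses the function that solves the scalar problem as a regularizer. It copes with heavy tails through a quadratic correction, in the spirit of~\cite{CMS,Cat}.

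Section~\ref{sec:back} describes the model, and Section~\ref{sec:main} states the results. Section~\ref{sec:proofs} contains the proofs, apart from one construction and some classical upper bounds, which appear in the appendices.

\paragraph{Notation:} Throughout, $q$ is the exponent conjugate to $p$, and $\Ball_a(r)$ is the centered $\ell_a$-ball of radius $r$ in $\R^d$. We write $\|Y\|_{L_a}$ for the $L_a$-norm of a random variable, $\ind$ for an indicator, and $e_j$ for a coordinate vector. Logarithms are natural.

\section{Background and problem formulation}\label{sec:back}

\subsection{Convex optimization in the oracle model}

Let $\Sset\subset\R^d$ be compact and convex, and let $\mathcal F$ be the class of convex functions on $\Sset$ that are $L$-Lipschitz in the $\ell_q$-norm. A method $\mathcal M$ queries an oracle $\phi$ at adaptively chosen points $x_1,\dots,x_T\in\Sset$, and then returns $\widehat x\in\Sset$. Its error on $f\in\mathcal F$ is $f(\widehat x)-\min_{\Sset}f$. ABRW count the output as a query, which shifts $T$ by one and affects none of our limits. Our lower bounds allow randomized methods. Our upper bounds use deterministic methods that do not depend on $\phi$.

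\subsection{Stochastic first-order oracles}

\begin{definition}
An oracle with parameters $(p,L)$ answers a query $x$ about $f$ with a random pair $(\widehat f,\widehat z)$. For every $f\in\mathcal F$, conditionally on the query and the past,
\[
\E\widehat f=f(x),\qquad \E\widehat z\in\partial f(x),\qquad \E\|\widehat z\|_p^2\le L^2 .
\]
The oracle is \emph{memoryless} if the conditional law of the answer depends only on $(x,f)$.
\end{definition}

The memoryless oracles are those of ABRW. The quantity bounded in~\eqref{eq:old} is
\[
\epsilon_T^*(\Sset):=\sup_{\phi\text{ memoryless}}\ \inf_{\mathcal M}\ \sup_{f\in\mathcal F}\ \E\big[f(\widehat x)-\min_{\Sset}f\big].
\]
We write $\epsilon_T^+(\Sset)$ when the first supremum is over all oracles, so that $\epsilon_T^*\le\epsilon_T^+$. This larger class corresponds to the usual assumption of martingale-difference noise.

\section{Main results and their consequences}\label{sec:main}

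\subsection{Oracle complexity for sets containing a cube}

Define
\begin{equation}\label{eq:kappa}
\kappa_p:=\sqrt{\frac2\pi\cdot\frac{\Gamma(\frac{p-1}2)\,\Gamma(\frac{p+1}2)}{\Gamma(\frac p2)^2}}\quad(2\le p<\infty),\qquad \kappa_\infty:=\sqrt{\frac2\pi}.
\end{equation}
For example, $\kappa_2=1$, $\kappa_3=2\sqrt2/\pi$ and $\kappa_4=\sqrt3/2$. Since $(\log\Gamma)''$ decreases strictly to zero, $\kappa_p$ decreases strictly to $\kappa_\infty$. In the statements below $p$ is fixed, and the $o(1)$ terms are uniform in $L$, $r$ and $\Sset$.

\begin{theorem}\label{thm:cube}
Let $\Sset\supseteq\Ball_\infty(r)$ be compact and convex.
\begin{itemize}
\item[(a)] For $2\le p\le\infty$, as $\min\{d,T\}\to\infty$,
\begin{equation}\label{eq:low}
\epsilon_T^*(\Sset)\ \ge\ (\kappa_p-o(1))\,Lr\,\frac{d^{1-1/p}}{\sqrt T}.
\end{equation}
Conversely, for all $d,T\ge1$,
\begin{equation}\label{eq:up}
\epsilon_T^+(\Ball_\infty(r))\ \le\ \kappa_p\,Lr\,\frac{d^{1-1/p}}{\sqrt T}\sqrt{1+\frac{2+\log T}{T}}.
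\end{equation}
\item[(b)] For $1\le p<2$, as $\min\{d,T/d\}\to\infty$,
\[
\epsilon_T^+(\Sset)\ge(1-o(1))\,Lr\sqrt{\frac dT}
\qquad\text{and}\qquad
\epsilon_T^*(\Sset)\ge\Big(\frac1{\sqrt2}-o(1)\Big)Lr\sqrt{\frac dT}.
\]
Conversely, $\epsilon_T^+(\Ball_\infty(r))\le Lr\sqrt{d/T}$ for all $d,T\ge1$.
\end{itemize}
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item[(i)] For $p\ge2$, both minimax errors on the cube equal $(\kappa_p+o(1))Lrd^{1-1/p}/\sqrt T$. No relation between $d$ and $T$ is needed. In particular, $T$ may be far beyond the range in which noiseless lower bounds apply.

\item[(ii)] For $p>2$, the bound~\eqref{eq:up} cannot be obtained from a worst-case regret bound under the same moment assumption. Let $M_0=0$, and let $(M_t)$ be the martingale with $M_t\in\{-\sqrt t,\sqrt t\}$. Its increments have conditional second moment one. The loss vectors $Ld^{-1/p}(M_t-M_{t-1})(1,\dots,1)$ therefore have conditional second moment $L^2$ in $\ell_p$-norm. Against them, every online learner on the cube has expected regret $Lrd^{1-1/p}\sqrt T$, which gives the constant $1$. Our method uses the fact that the moment bound holds with the function, and hence its minimizer, fixed in advance.

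\item[(iii)] Our hard oracles occasionally return large vectors, as the definition of ABRW permits. We do not claim the same lower bounds for almost surely bounded oracles, such as those in~\cite{LD}, when $T\gg d$.
\end{enumerate}

\subsection{Oracle complexity for dual balls and sparse vectors}

The same construction gives the leading term in two other standard geometries. Here the known guarantees of mirror descent turn out to be exact.

\begin{theorem}\label{thm:other}
The following statements hold for $\epsilon_T^*$, and also with $\epsilon_T^+$ in its place.
\begin{itemize}
\item[(a)] For $2\le p<\infty$, as $\min\{d,T\}\to\infty$,
\[
\epsilon_T^*(\Ball_q(r))=(1+o(1))\,Lr\sqrt{\frac{p-1}{T}}.
\]
\item[(b)] For $p=\infty$ and $k\ge1$, as $d/k\to\infty$ and $T/\log(d/k)\to\infty$,
\[
\epsilon_T^*\big(\Ball_\infty(r)\cap\Ball_1(kr)\big)=(1+o(1))\,Lrk\sqrt{\frac{2\log(d/k)}{T}}.
\]
\end{itemize}
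\end{theorem}

For integer $k$, the set in (b) is the convex hull of the $k$-sparse vectors in the cube. For $k=1$ it is the $\ell_1$-ball.

\section{Proofs of results}\label{sec:proofs}

Section~\ref{sec:frame} reduces the lower bounds for $p\ge2$ to a question about scalar martingales. The remaining subsections prove the theorems in turn.

\subsection{Framework and basic results}\label{sec:frame}

Except in Section~\ref{sec:small} and Appendix~\ref{app:md}, we use the averaged inner product and norms
\[
\ip uv:=\frac1d\sum_{j}u_jv_j,\qquad |u|_a:=d^{-1/a}\|u\|_a ,
\]
and take subgradients with respect to this inner product. We work with functions that are $1$-Lipschitz for $|\cdot|_q$, and with gradient estimates $g$ such that $\E|g|_p^2\le1$. For any $r>0$, the substitution
\begin{equation}\label{eq:scale}
f\mapsto Lrd^{1/q}f(\cdot/r),\qquad \widehat z=Ld^{-1/p}g
\end{equation}
recovers the original model on the domain dilated by $r$. It multiplies errors by $Lrd^{1/q}$.

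Each lower bound averages the error over a finite family of functions, each with a specified oracle. We may assume that these functions are distinct on $\Sset$. Indeed, add to them suitable constants of size at most $\varepsilon$, and let the oracle add the constant divided by $\varepsilon$ to its reported value with probability $\varepsilon$. The law of the interaction changes by at most $T\varepsilon$ in total variation, and $\varepsilon$ is arbitrary. Functions outside the family receive exact answers.

\subsubsection{A scalar extremal problem}

Fix $p\in[2,\infty]$ and put $\alpha:=1-2/p\in[0,1]$, so that $1+\alpha=2/q$. Both halves of Theorem~\ref{thm:cube}(a) rest on the following function.

\begin{lemma}\label{lem:profile}
There is an even, continuous, concave function $I$ on $[-1,1]$, smooth and positive in the interior, such that
\[
I(\pm1)=0,\qquad I''=-I^{-\alpha},\qquad \frac{2I_0^{1+\alpha}}{1+\alpha}=\kappa_p^2,\quad\text{where }I_0:=I(0).
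\]
If $p<\infty$, then $I'$ extends continuously to the endpoints. If $p=\infty$, then $|I'|$ tends to infinity there.
\end{lemma}

\begin{proof}
For $p<\infty$, let $N:=\int_{-1}^1(1-v^2)^{p/2-1}dv=\sqrt\pi\,\Gamma(\frac p2)/\Gamma(\frac{p+1}2)$, and define $I_0$ by $I_0^{1+\alpha}=4/(pN^2)$. For $y\in[-1,1]$, set
\[
x=\frac2N\int_0^y(1-v^2)^{p/2-1}dv,\qquad I(x):=I_0(1-y^2)^{p/2}.
\]
Then $I'(x)=-pNI_0y/2$ and $I''(x)=-\frac14pN^2I_0(1-y^2)^{1-p/2}=-I(x)^{-\alpha}$. Moreover, $2I_0^{1+\alpha}/(1+\alpha)=4/((p-1)N^2)$, which equals $\kappa_p^2$.

For $p=\infty$, let $\Phi$ be the standard normal distribution function, and set $x=2\Phi(y)-1$ and $I(x):=2\Phi'(y)$. Then $I'=-y$, $I''=-1/I$ and $I_0^2=2/\pi$.
\end{proof}

Let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. A sequence $(H_t)$ is \emph{predictable} if each $H_t$ is a function of $\sigma_1,\dots,\sigma_{t-1}$. The next lemma, proved in Appendix~\ref{app:mart}, gives a bounded martingale with large increments.

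\begin{lemma}\label{lem:mart}
Let $0<c<\kappa_p$. For all sufficiently large $m$, there is a nonnegative predictable sequence such that $\big|\sum_{t=1}^m\sigma_tH_t\big|\le1$ and $\|H_t\|_{L_q}=c/\sqrt m$ for every $t\le m$.
\end{lemma}

\subsubsection{From martingales to convex functions}

Our hard functions are first defined on a cube $[-K,K]^d$. Let $\Pi$ be the coordinatewise projection onto it. We extend them so that queries outside the cube reveal nothing new.

\begin{lemma}\label{lem:ext}
Let $G$ be convex on $[-K,K]^d$, with a subgradient $g(y)$ satisfying $|g(y)|_\infty\le M$ at every point $y$. Then
\[
F(x):=G(\Pi x)+M|x-\Pi x|_1
\]
is convex on $\R^d$. A subgradient at $x$ has $j$th coordinate $g(\Pi x)_j$ if $|x_j|\le K$, and $M\operatorname{sign}(x_j)$ otherwise.
\end{lemma}

\begin{proof}
For each $y$ in the cube, $x\mapsto G(y)+\ip{g(y)}{\Pi x-y}+M|x-\Pi x|_1$ is an average of continuous univariate functions with successive slopes $-M\le g(y)_j\le M$. It is therefore convex. The supremum of these functions over $y$ is $F$, and at $x$ it is attained by $y=\Pi x$.
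\end{proof}

Now suppose that we are given a function $X$ of $(\sigma_1,\dots,\sigma_m)$, and variables $\xi_t=\sigma_tw_t$ with $(w_t)$ predictable. Let $|X|\le K$ and $|\xi_t|\le M$. Draw $d$ independent copies of the signs, one for each coordinate. The copies of $\xi_t$ form a vector $v_t\in\R^d$, and the copies of $X$ form a vector $x^\circ$. Given $h>0$ and $\eta\in(0,1/2)$, put
\[
\tau:=\frac{\eta h}{2m},\qquad G(y):=\max_{t\le m}\big\{-\ip{v_t}{y}-t\tau\big\}.
\]
Let $g(y):=-v_t$ for the smallest maximizing index $t$, and let $F$ be the extension from Lemma~\ref{lem:ext}. For $T\ge m$, the objective is $f:=\delta F$, where
\[
\rho:=\frac{(1-\eta)m}{T},\qquad \delta:=\frac{\sqrt\rho}{1+\eta+M\sqrt\rho}.
\]

\subsubsection{An oracle that is rarely informative}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Oracle A.} At the query $x$, draw a fresh $B\sim\mathrm{Bernoulli}(\rho)$.
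\begin{enumerate}
\item[(a)] Report the value $\delta BG(\Pi x)/\rho+\delta M|x-\Pi x|_1$.
\item[(b)] Report the vector whose $j$th coordinate is $\delta Bg(\Pi x)_j/\rho$ if $|x_j|\le K$, and $\delta M\operatorname{sign}(x_j)$ otherwise.
\end{enumerate}}}

\begin{lemma}\label{lem:chain}
Let $\nu:=\sup_{x\in\Sset}|\Pi x|_2^2$. Let $\mathcal E$ be the event that $x^\circ\in\Sset$ and that
\[
|v_t|_p\le1+\eta\quad\text{and}\quad\ip{v_t}{x^\circ}\ge(1-\eta)h\qquad\text{for all }t\le m.
\]
Then, in the normalized model,
\[
\epsilon_T^*(\Sset)\ \ge\ (1-2\eta)\,h\delta\left(\P(\mathcal E)-\frac1{\eta^2m}-\frac{16m^4M^2\nu}{\eta^2h^2d}\right).
\]
\end{lemma}

\begin{proof}
Oracle A is memoryless and unbiased. On $\mathcal E$, Minkowski's inequality bounds the root mean square norm of its gradient estimate by $\delta((1+\eta)/\sqrt\rho+M)=1$. Thus $f$ has a subgradient of norm at most one at every point of $\R^d$, so it is $1$-Lipschitz. The instances in $\mathcal E$ are therefore admissible. We analyze the interaction without conditioning on $\mathcal E$, and intersect with $\mathcal E$ at the end.

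Let $n$ be the number of rounds with $B=1$. Chebyshev's inequality gives $\P(n\ge m)\le1/(\eta^2m)$. Fix the random seed of the method, and fix Bernoulli variables for which $n<m$. In the rounds with $B=0$, the answer depends only on the query.

Consider an auxiliary run in which the $i$th round with $B=1$ is answered using only the first $i$ affine pieces of $G$. Let $z_1,\dots,z_n$ be the queries in these rounds, and let $z_{n+1}$ be the output. Then $z_i$ depends only on signs with time index less than $i$. For $t\ge i$, conditionally on all signs with time index less than $t$, the variable $\ip{v_t}{\Pi z_i}$ has mean zero and variance at most $M^2\nu/d$. By Chebyshev's inequality and a union bound,
\begin{equation}\label{eq:flat}
|\ip{v_t}{\Pi z_i}|<\tau/2\qquad\text{for all }i\le n+1\text{ and }i\le t\le m,
\end{equation}
except with probability $16m^4M^2\nu/(\eta^2h^2d)$.

Under~\eqref{eq:flat}, the $i$th piece strictly exceeds all later pieces at $\Pi z_i$. By induction on $i$, the actual and auxiliary runs coincide. Using piece $n+1$ at the output gives $F(\widehat x)\ge-(m+\frac12)\tau\ge-\eta h$. On $\mathcal E$ we also have $\min_{\Sset}F\le F(x^\circ)\le-(1-\eta)h$. The error is thus at least $(1-2\eta)h\delta$ when all three events occur, and it is always nonnegative.
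\end{proof}

\subsection{Proof of Theorem~\ref{thm:cube}(a)}\label{sec:large}

\paragraph{The lower bound:}
After normalization, $\Sset\supseteq[-1,1]^d$. Fix $c<\kappa_p$, $\eta$ and a large $m$, and put $h=c/\sqrt m$. With $(H_t)$ from Lemma~\ref{lem:mart}, let $X:=\sum_t\sigma_tH_t$ and
\begin{equation}\label{eq:xi}
\xi_t:=\sigma_t(H_t/h)^{q-1},
\end{equation}
which is read as $\sigma_t$ when $q=1$. Then $\|\xi_t\|_{L_p}=1$. Orthogonality of martingale differences gives $\E[\xi_tX]=\E[H_t^q]/h^{q-1}=h$.

Apply Lemma~\ref{lem:chain} with $K=1$. The bound $M$ does not depend on $d$ or $T$, and $\nu\le1$. As $d\to\infty$, the law of large numbers gives $\P(\mathcal E)\to1$. As $T\to\infty$, we have $\rho\to0$. Hence
\[
\liminf_{\min\{d,T\}\to\infty}\sqrt T\,\epsilon_T^*(\Sset)\ \ge\ c\,\frac{(1-2\eta)\sqrt{1-\eta}}{1+\eta}\Big(1-\frac1{\eta^2m}\Big).
\]
Letting $m\to\infty$, then $\eta\to0$, and then $c\to\kappa_p$ proves~\eqref{eq:low}.

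\paragraph{The upper bound:}
The case $p=2$ is classical (Appendix~\ref{app:md}), so let $\alpha>0$. On $\Sset=[-1,1]^d$, define a regularizer and its tangent plane at $x$ by
\[
J(u):=\frac1d\sum_jI(u_j),\qquad \ell_x(u):=J(x)+\frac1d\sum_jI'(x_j)(u_j-x_j).
\]
When $p=\infty$, we use $\ell_x$ only for interior $x$. Concavity gives $\ell_x\ge J\ge0$. The important feature of the next inequality is that $Q_x$ is affine in $u$.

\begin{lemma}\label{lem:curv}
With $Q_x(u):=(2J(x)+\ell_x(u))/3$, every $u\in[-1,1]^d$ satisfies
\[
|u-x|_q^2\le2\big(\ell_x(u)-J(u)\big)\,Q_x(u)^\alpha .
\]
\end{lemma}

\begin{proof}
Put $\Delta=u-x$, and define
\[
D_j:=I(x_j)+I'(x_j)\Delta_j-I(u_j),\qquad Q_j:=I(x_j)+I'(x_j)\Delta_j/3 .
\]
Both are nonnegative. If $\Delta_j\ne0$, then Taylor's formula, concavity of $I$, and Jensen's inequality give, in this order,
\[
\frac{2D_j}{\Delta_j^2}=\int_0^1\frac{2(1-v)\,dv}{I(x_j+v\Delta_j)^{\alpha}}
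\ \ge\ \int_0^1\frac{2(1-v)\,dv}{(I(x_j)+vI'(x_j)\Delta_j)^{\alpha}}\ \ge\ Q_j^{-\alpha}.
\]
The last step uses that the density $2(1-v)$ has mean $1/3$. At the endpoints, Taylor's formula holds by monotone convergence. Thus $|\Delta_j|\le(2D_j)^{1/2}Q_j^{\alpha/2}$ for all $j$. The averages of $D_j$ and $Q_j$ are $\ell_x(u)-J(u)$ and $Q_x(u)$. H\"older's inequality with $1/q=1/2+\alpha/2$ completes the proof.
\end{proof}

We next choose the parameters of the method. Put
\[
T':=T+2+\log T,\qquad \lambda:=\frac{\kappa_p}{\sqrt{T'}},\qquad a:=\frac{(1+\alpha)\lambda^2}2=\frac{I_0^{1+\alpha}}{T'},\qquad \omega:=\frac{(1-\alpha)\lambda}2 .
\]
Define $y_T:=a^{1/(1+\alpha)}$ and, going backwards, $y_{t-1}^\alpha:=y_t^\alpha+\alpha\lambda^2/(2y_t)$. Set
\[
\gamma_t:=\frac{y_t^\alpha}{\lambda},\qquad b_t:=\frac{\gamma_{t-1}-\gamma_t}3=\frac{\alpha\lambda}{6y_t}.
\]
The inequality $s^\alpha\le1-\alpha+\alpha s$ gives
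\begin{equation}\label{eq:young}
\frac{Q^\alpha}{2\gamma_t}=\frac\lambda2\Big(\frac Q{y_t}\Big)^\alpha\le\omega+3b_tQ\qquad\text{for all }Q\ge0 .
\end{equation}

We also claim that $y_0\le I_0$. The numbers $s_t:=y_t^{1+\alpha}/a$ satisfy $s_T=1$ and
\[
s_t+1\ \le\ s_{t-1}=s_t\Big(1+\frac{\alpha}{(1+\alpha)s_t}\Big)^{(1+\alpha)/\alpha}\le\ s_te^{1/s_t}\ \le\ s_t+1+\frac1{s_t}.
\]
Therefore $s_t\ge T-t+1$, and then $s_0\le1+T+\sum_{i\le T}1/i\le T'$, which is the claim. It follows that
\begin{equation}\label{eq:budget}
\gamma_0I_0+T\omega\le\frac{aT'}{\lambda}+T'\omega=\lambda T'=\kappa_p\sqrt{T'}.
\end{equation}

\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{The method.} Maintain an affine function $W_t$, starting from $W_0=0$. For $t=1,\dots,T$:
\begin{enumerate}
\item[(a)] Query the minimizer $x_t$ of $W_{t-1}-(\gamma_t+b_t)J$ over $[-1,1]^d$, and receive the gradient estimate $g_t$.
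\item[(b)] With $\Lambda_t(u):=\omega+3b_tQ_{x_t}(u)$, set
\[
W_t(u):=W_{t-1}(u)+\ip{g_t}{u-x_t}+\big(|g_t|_p^2-1\big)\Lambda_t(u).
\]
\end{enumerate}
Return $\widehat x=\frac1T\sum_tx_t$.}}

\medskip
Step (a) separates over the coordinates. When $p=\infty$, its solution is interior because $|I'|$ diverges at the endpoints. We show by induction that, for every sequence of answers,
\begin{equation}\label{eq:inv}
W_t(u)\ge\gamma_tJ(u)-C_t\quad\text{for all }u\in[-1,1]^d,\qquad C_t:=\gamma_0I_0+t\omega .
\end{equation}
This holds for $t=0$, since $J\le I_0$. For the inductive step, use first-order optimality of $x_t$, and then the hypothesis at the point $x_t$:
\begin{align*}
W_{t-1}(u)&\ge W_{t-1}(x_t)+(\gamma_t+b_t)\big(\ell_{x_t}(u)-J(x_t)\big)\\
&\ge2b_tJ(x_t)+(\gamma_t+b_t)\ell_{x_t}(u)-C_{t-1}\\
&=\gamma_t\ell_{x_t}(u)+\Lambda_t(u)-C_t .
\end{align*}
Lemma~\ref{lem:curv}, the arithmetic--geometric mean inequality and~\eqref{eq:young} give
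\begin{align*}
\ip{g_t}{u-x_t}&\ge-\gamma_t\big(\ell_{x_t}(u)-J(u)\big)-|g_t|_p^2\,\frac{Q_{x_t}(u)^\alpha}{2\gamma_t}\\
&\ge-\gamma_t\big(\ell_{x_t}(u)-J(u)\big)-|g_t|_p^2\,\Lambda_t(u).
\end{align*}
Substituting both bounds into step (b) proves~\eqref{eq:inv}.

Now fix $f$ and a minimizer $x^*$. The number $\Lambda_t(x^*)$ is finite, nonnegative, and determined before $g_t$ is drawn. The conditions on the oracle therefore imply
\[
\E\big[W_t(x^*)\mid\text{past}\big]\le W_{t-1}(x^*)-\big(f(x_t)-f(x^*)\big).
\]
Since $W_t(x^*)\ge-C_t$, these variables are integrable by induction. Summing over $t$ yields $\sum_t\E[f(x_t)-f(x^*)]\le C_T$. By convexity and~\eqref{eq:budget}, the expected error of $\widehat x$ is at most $\kappa_p\sqrt{T'}/T$. This proves~\eqref{eq:up}. \qed

\subsection{Proof of Theorem~\ref{thm:cube}(b)}\label{sec:small}

The upper bound is in Appendix~\ref{app:md}. Since $\|z\|_p\le\|z\|_1$, it suffices to prove the lower bounds for $p=1$. We take $L=r=1$ and use the ordinary inner product. Let $s$ be uniform on $\{-1,1\}^d$, and fix $\eta\in(0,1/4)$.

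\paragraph{Memoryless oracles:}
We combine rare answers with the string-guessing argument of Braun, Guzm\'an and Pokutta~\cite{BGP}. Let $F(x)=\max_js_jx_j$, so that $F(-s)=-1$. To evaluate $F$ at $x$, scan the coordinates in decreasing order of $|x_j|$, breaking ties by index. Stop at the first $j$ with $s_jx_j\ge0$. This index attains the maximum, so $s_je_j$ is a subgradient. If the scan does not stop, all signs have been read, and we use the first maximizing index.

Put $\rho=(1-2\eta)d/(2T)$ and $f=\sqrt\rho\,F$. With probability $\rho$, the oracle performs a scan and reports the resulting value and subgradient of $F$, divided by $\sqrt\rho$. Otherwise it reports zero. This oracle is admissible. For the analysis, perform one more scan at $\widehat x$.

With probability $1-o(1)$ there are fewer than $(1-\eta)d/2$ scans. A sign that is read for the first time stops its scan with conditional probability at least $1/2$. By the Azuma--Hoeffding inequality, the probability that all $d$ signs are read while fewer than $(1-\eta)d/2$ scans stop is $o(1)$. So, with probability $1-o(1)$, some sign is never read. The last scan then stops, and $F(\widehat x)\ge0$. The expected error is at least $(1-o(1))\sqrt\rho$, and we let $\eta\to0$.

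\paragraph{Oracles with memory:}
A scan reveals up to two new signs on average, which costs the factor $\sqrt2$. We now reveal at most one sign per informative round, and report the predictable part of the gradient without noise. Let $\beta=\log(1/\eta)/\eta$. For $x\in[-1,1]^d$, put
\[
Z:=\frac1d\sum_je^{\beta s_jx_j},\qquad G(x):=\frac1\beta\log Z .
\]
Then $G$ is convex, $\|\nabla G\|_1=1$ and $G(-s)=-1$. The oracle stores a set $A$ of revealed coordinates, which is initially empty. Define
\[
\bar Z:=\frac1d\Big(\sum_{j\in A}e^{\beta s_jx_j}+\sum_{j\notin A}\cosh\beta x_j\Big),\qquad \bar G:=\frac1\beta\log\bar Z,\qquad \theta:=\frac{\bar Z}{Z}-1 .
\]
Set $\mu_j:=s_je^{\beta s_jx_j}/(d\bar Z)$ for $j\in A$. For $j\notin A$, set $\mu_j:=\sinh(\beta x_j)/(d\bar Z)$ and $\pi_j:=\cosh(\beta x_j)/(d\bar Z)$. The quantities $\bar Z$, $\mu$ and $\pi_j$ involve only revealed signs, and
\[
\|\mu\|_1\le1,\qquad\sum_{j\notin A}\pi_j\le1,\qquad \nabla G=(1+\theta)(\mu+\bar u),\quad\text{where }\bar u:=\sum_{j\notin A}\pi_js_je_j .
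\]
Let $\theta':=\theta\,\ind(|\theta|\le\eta)$ and $R:=\nabla G-(1+\theta')(\mu+\bar u)$. Then $R=0$ if $|\theta|\le\eta$, and $\|R\|_1\le3$ always. Finally, take $\rho=(1-2\eta)d/T$, $\delta=\sqrt\rho/(1+6\eta)$ and $f=\delta G$. Since $T/d\to\infty$, we may assume that $\sqrt\rho\,(1+e^{2\beta})\le\eta$.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
\textbf{Oracle B.} Draw independent $B\sim\mathrm{Bernoulli}(\rho)$ and $B'\sim\mathrm{Bernoulli}(\rho/\eta^2)$.
\begin{enumerate}
\item[(a)] If $B=1$, draw $u=s_je_j$ with probability $\pi_j$ for each $j\notin A$, and $u=0$ with the remaining probability. Independently draw $\chi\in\{-\eta,\eta\}$ with mean $\theta'$.
\item[(b)] Report the value $\delta G(x)$ plus an independent standard normal variable, and the vector
\[
\delta\Big(\mu+\frac B\rho\big(u+\chi(\mu+u)\big)+\frac{\eta^2B'}{\rho}R\Big).
\]
\item[(c)] If a vector $u=s_je_j$ was drawn, add $j$ to $A$.
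\end{enumerate}}}

\medskip
The answers are unbiased. The root mean square $\ell_1$-norm of the vector is at most $\delta(1+(1+5\eta)/\sqrt\rho)$. For a larger domain, extend $G$ by Lemma~\ref{lem:ext} with $K=1$ and $M=e^{2\beta}$. Run the oracle at $\Pi x$, and modify its answer by the known terms of that lemma. This adds at most $\delta e^{2\beta}$ to the norm bound, so the total is at most one. It reveals nothing further, and projecting the output does not increase its value. We may thus assume that all queries and the output lie in the cube.

It remains to bound the information that leaks through $Z$. Let $\P$ be the law of the experiment in which the term $R$ is omitted from the answers. It agrees with the actual experiment until a round has $B'=1$ and $|\theta|>\eta$. Let $\Q$ be the law in which, in addition, $\chi$ is symmetric and the reported value is centered at $\delta\bar G$. The \emph{record} of a round consists of $B$, $B'$, the reported value, and $(u,\chi)$ if $B=1$. Under $\Q$, given the seed of the method and the records so far, the signs outside $A$ are independent and uniform.

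Let $D_t:=e^\beta|Z-\bar Z|$ at the $t$th query, and let $D_{T+1}$ be the same quantity at the output. Since $Z,\bar Z\ge e^{-\beta}$ and $\beta\ge1$, both $|\theta|$ and $|G-\bar G|$ are at most $D_t$. Also $Z-\bar Z=d^{-1}\sum_{j\notin A}s_j\sinh\beta x_j$. With $V:=e^{4\beta}/d$, the standard sub-Gaussian bounds for sums of signs give
\begin{equation}\label{eq:subg}
\E_{\Q}\,e^{D_t^2/(4V)}\le\sqrt2,\qquad \Q(D_t>\eta)\le2e^{-\eta^2/(2V)} .
\end{equation}

Let $\mathcal K_t$ be the Kullback--Leibler divergence of $\P$ from $\Q$, for the joint law of $s$, the seed and the first $t$ records. The Donsker--Varadhan inequality and~\eqref{eq:subg} imply $\E_{\P}D_t^2\le4V(\mathcal K_{t-1}+1)$. In round $t$, the variable $\chi$ is drawn with probability $\rho$, and then contributes at most $(\theta'/\eta)^2$ to the divergence. The value contributes at most $\delta^2D_t^2/2$. By the chain rule,
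\[
\mathcal K_t-\mathcal K_{t-1}\le\frac{2\rho}{\eta^2}\,\E_{\P}D_t^2\le\frac{8\rho V}{\eta^2}(\mathcal K_{t-1}+1).
\]
Since $\rho T\le d$, we obtain $\mathcal K_T\le\exp(8e^{4\beta}/\eta^2)$, a bound that does not depend on $d$ or $T$.

Let $\mathcal B$ be the event that $D_{T+1}>\eta$, or that some round $t$ has both $B'=1$ and $D_t>\eta$. By~\eqref{eq:subg}, $\Q(\mathcal B)\le2(1+d/\eta^2)e^{-\eta^2/(2V)}\to0$. The data processing inequality then gives
\[
\P(\mathcal B)\le\frac{\mathcal K_T+\log2}{\log(1/\Q(\mathcal B))}\to0 .
\]
Moreover, with probability $1-o(1)$, at most $(1-\eta)d$ rounds have $B=1$. In that case $\bar Z\ge\eta$ at the output, so $\bar G\ge-\eta$. If $\mathcal B$ also fails, the actual output satisfies $G(\widehat x)\ge-2\eta$. The expected error is therefore at least $(1-o(1))(1-2\eta)\delta$. Letting $\eta\to0$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:other}}

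The upper bounds are in Appendix~\ref{app:md}. Both lower bounds follow from Lemma~\ref{lem:chain}.

\paragraph{Part (a)---Dual balls:}
Apply~\eqref{eq:scale} with $rd^{-1/q}$ in place of $r$. The domain becomes $\{x:|x|_q\le1\}$, and errors are measured in units of $Lr$. Fix $0<c<\sqrt{p-1}$. Since $(p-1)(q-1)=1$, there is a constant $X_0>0$ with $X_0^2+(q-1)c^2<1$. With $h=c/\sqrt m$, define
\[
H_t:=\frac{hX_{t-1}}{\|X_{t-1}\|_{L_q}},\qquad X_t:=X_{t-1}+\sigma_tH_t .
\]
We have $\|X_t\|_{L_q}\ge\E X_t=X_0$, so $X_t>0$ for all $t$ once $h<X_0$. Also $\|H_t\|_{L_q}=h$. Independence and the expansion $\|1+\theta\sigma_t\|_{L_q}^2=1+(q-1)\theta^2+O(\theta^4)$ yield
\[
\|X_m\|_{L_q}^2=X_0^2+(q-1)c^2+O(1/m),
\]
which is less than one for large $m$. Take $X=X_m$, and define $\xi_t$ by~\eqref{eq:xi}. For fixed $m$, the bounds $K$ and $M$ are constants, $\nu\le K^2$, and $\P(\mathcal E)\to1$ by the law of large numbers. Taking limits as in Section~\ref{sec:large} gives $\liminf\sqrt T\,\epsilon_T^*\ge\sqrt{p-1}$.

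\paragraph{Part (b)---Sparse vectors:}
Put $\zeta=k/d$. The normalized domain is $\{x:|x|_\infty\le1,\ |x|_1\le\zeta\}$, and errors are measured in units of $Lrd$. Fix $\theta\in(0,1)$ and $\eta\in(0,1/2)$, and let
\[
\psi(\theta):=\tfrac{1+\theta}2\log(1+\theta)+\tfrac{1-\theta}2\log(1-\theta),\qquad m:=\Big\lfloor\frac{(1-\eta)\log(1/\zeta)}{\psi(\theta)}\Big\rfloor .
\]
By Cram\'er's theorem, $P:=\P(\sum_t\sigma_t\ge\theta m)=e^{-m(\psi(\theta)+o(1))}=\zeta^{1-\eta+o(1)}$. Choose
\[
\xi_t=\sigma_t,\qquad K=\zeta/P=\zeta^{\eta+o(1)},\qquad X=(1-\eta)K\,\ind\Big(\sum_t\sigma_t\ge\theta m\Big),\qquad h=(1-\eta)\zeta\theta .
\]
Then $M=1$, and eventually $K\le1$. We have $\E X=(1-\eta)\zeta$, and exchangeability gives $\E[\xi_tX]\ge h$. Both $\E X^2$ and $\nu$ are at most $K\zeta$, and $K\zeta/(h^2d)=O(K/k)=O(K)$.

Chebyshev's inequality now shows that $\P(\mathcal E)\ge1-O(mK)$. The last term in Lemma~\ref{lem:chain} is $O(m^4K)=o(1)$. Our assumptions also give $m\to\infty$ and $\rho\to0$. In the original units, the lemma therefore yields
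\[
\epsilon_T^*\ge(1-o(1))\,\frac{(1-2\eta)(1-\eta)^2}{1+\eta}\,Lrk\sqrt{\frac{\theta^2}{\psi(\theta)}\cdot\frac{\log(d/k)}T}.
\]
Let $\eta\to0$ and $\theta\to0$, and use $\theta^2/\psi(\theta)\to2$. \qed

\section{Discussion}

We have found the leading term of the minimax error in several basic geometries. On the cube with $p\ge2$, the single equation $I''=-I^{-\alpha}$ produces both the hardest functions and an optimal method. On dual balls with $p\ge2$ and on convex hulls of sparse vectors, mirror descent already has the optimal constant.

Several constants remain unknown. For $p<2$, we do not know whether memoryless oracles are asymptotically weaker than general ones. We have also not determined the constant in a fixed dimension, or for almost surely bounded noise when $T\gg d$.

\appendix

\section{Proof of Lemma~\ref{lem:mart}}\label{app:mart}

By Lemma~\ref{lem:profile}, $(1+\alpha)c^2/2<I_0^{1+\alpha}$. We can therefore choose $\eta>0$ so small that $\iota:=I(1-\eta)$ satisfies $\iota<I_0/2$ and
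\begin{equation}\label{eq:slack}
(I_0-\iota)^{1+\alpha}-(1+\eta)(1+\alpha)c^2/2\ \ge\ \iota^{1+\alpha}.
\end{equation}
Let $\widetilde I(x):=I(x)\ind(|x|\le1-\eta)$, so that $\widetilde I\ge I-\iota$. With $h=c/\sqrt m$ and $X_0=0$, define
\[
A_t:=\E\widetilde I(X_t),\qquad H_{t+1}:=h\big(\widetilde I(X_t)/A_t\big)^{1/q},\qquad X_{t+1}:=X_t+\sigma_{t+1}H_{t+1}.
\]
As long as $A_t>0$, we have $\|H_{t+1}\|_{L_q}=h$. Put $E_t:=\E I(X_t)-\iota\le A_t$. We prove by induction, for $t\le m$, that
\[
|X_t|\le1-\eta/2,\qquad E_t\ge\iota,\qquad E_t^{1+\alpha}\ge(I_0-\iota)^{1+\alpha}-t(1+\eta)(1+\alpha)h^2/2 .
\]

These statements hold for $t=0$. If they hold at some $t<m$, then $H_{t+1}\le\bar h:=h(I_0/\iota)^{1/q}$. Take $m$ so large that $\bar h\le\eta/2$, and that $|I''(x')|\le(1+\eta)|I''(x)|$ whenever $|x|\le1-\eta$ and $|x'-x|\le\bar h$. A point with $|X_t|>1-\eta$ does not move, so $|X_{t+1}|\le1-\eta/2$.

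The first-order term in Taylor's formula has mean zero. Using $2/q-\alpha=1$, we obtain
\[
E_t-E_{t+1}\le\frac{1+\eta}2\,\E\big[H_{t+1}^2I(X_t)^{-\alpha}\big]=\frac{1+\eta}2\,h^2A_t^{-\alpha}\le\frac{1+\eta}2\,h^2E_t^{-\alpha}.
\]
Convexity of $u\mapsto\max\{u,0\}^{1+\alpha}$ gives
\[
\max\{E_{t+1},0\}^{1+\alpha}\ge E_t^{1+\alpha}-(1+\eta)(1+\alpha)h^2/2 .
\]
By the inductive hypothesis and~\eqref{eq:slack}, the right side is at least $\iota^{1+\alpha}$. This proves the other two statements at $t+1$. \qed

\section{Classical upper bounds from mirror descent}\label{app:md}

We use the following standard guarantee~\cite{BT,NJLS}. Let $\Psi$ be $1$-strongly convex for a norm on the domain. Suppose that its Bregman divergence from the initial point to some minimizer of $f$ is at most $\Theta$. Suppose also that the subgradient estimates are conditionally unbiased, and that their dual norms have conditional second moment at most $G^2$. Then the average of $T$ mirror descent iterates with step size $\sqrt{2\Theta/T}/G$ has expected error at most $G\sqrt{2\Theta/T}$.

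For the cube with $p\le2$, take $\Psi=\frac12\|x\|_2^2$ and start at zero. Here $G=L$ and $\Theta=r^2d/2$, which gives $Lr\sqrt{d/T}$.

For $\Ball_q(r)$ with $2\le p<\infty$, the function $\Psi=\frac{p-1}2\|x\|_q^2$ is $1$-strongly convex for the $\ell_q$-norm~\cite{BCL}. Starting at zero, we have $G=L$ and $\Theta=(p-1)r^2/2$, which gives $Lr\sqrt{(p-1)/T}$.

For $\Ball_\infty(r)\cap\Ball_1(kr)$, write $x=kr(w^+-w^-)$, where $w=(w^+,w^-)$ is a probability vector of length $2d$ with $\|w^+-w^-\|_\infty\le1/k$. Use the negative entropy, which is $1$-strongly convex for the $\ell_1$-norm, and start at the uniform vector. Then $G=Lrk$. To represent a given $x$, take the positive and negative parts of $x/(kr)$ and spread the remaining mass evenly. Every entry is then at most $1/k+1/(2d)$, so we may take $\Theta=\log(1+2d/k)$. The resulting bound is $Lrk\sqrt{2\log(1+2d/k)/T}$.

\end{document}
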